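# A Speed Limit for Strategy-Proof Adoption Matching with Predicted Preferences

Claude

*Autonomous unpublished manuscript*

*Adoptive homes can conceal acceptable children in order to wait for better ones. Suppose that values lie in $[0,\bar V]$ and are predicted to within intervals of width $\varepsilon$, that waiting costs $w$ per period, and that up to $n$ children arrive per period. For long horizons, we determine exactly how long a deterministic strategy-proof mechanism must leave a mutually acceptable pair unplaced in the worst case, for every subsidy cap and every tolerance for justified envy. With no tolerance and a cap of at least $\bar V$, the answer is all or nothing. No wait is needed if $n\varepsilon\le w$. Otherwise it is optimal to ignore the predictions and run Deferred Acceptance every $\lceil \bar V/w\rceil$ periods. The same threshold governs lotteries, with or without subsidies. Away from the end of the horizon, the best probability of no wait that a weakly fair, strategy-proof lottery can guarantee tends to $\min\{1,w/\min(n\varepsilon,\bar V)\}$.* (JEL C78, D47, D82)

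A family that would adopt a waiting child today may prefer a child who arrives next spring. Highsmith (2024) argues that this incentive is a main source of delay in adoption from foster care. He designs *patience-free* mechanisms, under which declining an offer never leads to a better one. Two of them are also *weakly fair*: no matched home has justified envy. Both can be manipulated by calling acceptable children unacceptable. A third resists this manipulation but is not weakly fair.

These guarantees assume that the matchmaker knows how much a home values each acceptable child. In practice the values must be predicted. Highsmith finds in simulations that crude predictions work well, and leaves open what prediction error does to reporting incentives. He also conjectures that weak fairness, patience-freeness and strategy-proofness together would require serious waste. So how fast can a fair, strategy-proof clearinghouse be, given the quality of its predictions?

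We answer this question in the worst case over markets, for long horizons. A prediction is an interval of width at most $\varepsilon$ that contains the home's value if the child is acceptable. The *wait* of a mutually acceptable child and home is the time during which both are present and unplaced. We allow subsidies up to a cap $B$, and justified envy up to a tolerance $\eta$. Highsmith's setting has $B=\eta=0$.

Theorem 1 gives the least wait that a deterministic mechanism can guarantee, for all values of the parameters. With a cap of at least $\bar V$, this wait is zero if $n\varepsilon\le w$. If $n\varepsilon>w$, it is $\lceil R/w\rceil-1$, where $R$ is an explicit quantity satisfying

$$\frac{\bar V\varepsilon}{\varepsilon+\eta}\le R\le\frac{(\bar V+\eta)\varepsilon}{\varepsilon+\eta}.$$

Exact weak fairness gives $R=\bar V$. A predictor that misses the threshold, however narrowly, then supports no better deadline than no predictor at all.

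Theorem 2 bounds what lotteries can add. Its first part does not even require strategy-proofness, only that homes play optimally. When arrivals are numerous, the cap is adequate and $R/w$ is an integer, periodic Deferred Acceptance with a random start gives the best guarantee at every quantile of the wait.

Theorem 3 needs no money. It shows that the worst-case probability of a positive wait under the best weakly fair, patience-free and strategy-proof lottery tends to

$$\Big(1-\frac{w}{\min\{n\varepsilon,\bar V\}}\Big)_+ ,$$

for pairs that do not meet near the end of the horizon. This quantifies the waste in Highsmith's conjecture at every level of prediction error.

#### Institutional Details

We rely on two features of child welfare systems that Highsmith documents. The authority controls which offers a home receives, and it learns what a home would accept from the home's own statements. We add a third feature. American states pay adoption assistance that depends on a child's characteristics (Buckles 2013). Such payments are a natural remedy for strategic waiting, so our impossibility theorems allow them.

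#### Literature Contribution

The framework and axioms come from Highsmith (2024). His Proposition 4 uses a two-child example to rule out deterministic mechanisms that are weakly fair, non-wasteful and strategy-proof. The easy half of our lower bound extends that example. His Home Endowed Deferred Acceptance (HEDA) confines a home to utility intervals that descend over time. We borrow this idea, and we show that disjoint intervals of this kind are also necessary.

Akbarpour, Li and Oveis Gharan (2020) and Baccara, Lee and Yariv (2020) study when delay is worthwhile because it thickens a market. Ashlagi, Nikzad and Strack (2023) give conditions under which greedy matching is best in large markets. In our model, delay is forced by information rents. Doval (2022) studies timely participation through dynamic stability. Highsmith (2026) obtains asymptotic incentive guarantees when agents are matched on arrival.

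Dughmi and Ghosh (2010) study static assignment with known values and private acceptability. Feldman et al. (2022) study online matching with forward-looking buyers, with welfare as the objective. Kruse and Strack (2015) implement stopping rules with posted transfers. Caragiannis et al. (2012) show that ruling out large lies may not help a designer, and Agrawal et al. (2022) design static mechanisms with predictions. We know of no earlier result that determines waiting time or waste as a function of prediction error.

Our proofs use the taxation principle (Hammond 1979), the summing of incentive constraints along a path (Rochet 1987), and the description of Deferred Acceptance menus by Gonczarowski, Heffetz and Thomas (2026). Keeping the market's state independent of an unmatched agent's report is a device used by Bredin, Parkes and Duong (2007). Replacing payments by degraded service is the idea of money burning (Hartline and Roughgarden 2008).

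#### Paper Organization

Section I sets out the model. Section II treats deterministic mechanisms, and Section III treats lotteries. Section IV evaluates the formulas at Highsmith's calibration, and Section V concludes. Longer proofs are in Appendix A.

## I Model

### I.A Primitives

Time runs from $1$ to $T$. A market has finitely many children and homes. Agent $i$ arrives in period $a(i)$ and waits until placed. At most $n$ children arrive per period. Each child has a strict ranking of the homes acceptable to her, which the matchmaker knows.

Each home $h$ and child $c$ have a *prediction* $I_h(c)$. This is a closed subinterval of $[0,\bar V]$ of length at most $\varepsilon$, where $0<\varepsilon\le\bar V$. The home's private value $V_h(c)$ either lies in $I_h(c)$, in which case $c$ is *acceptable*, or equals $-\infty$. Values may be tied. Single-point predictions give Highsmith's information structure. A child and home are *compatible* if each is acceptable to the other.

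A placement may carry a subsidy $s\in[0,B]$. A home placed with $c$ in period $t$ receives $V_h(c)+s-w(t-a(h))$, where $w>0$. A home that is never placed receives $-w(T-a(h))$. We work with the difference, the home's *surplus*

$$V_h(c)+s+w(T-t).$$

Surplus is zero for an unplaced home and never exceeds $\Lambda=\bar V+B+wT$. Homes are risk neutral. All parameters other than $T$ are fixed, and $o(1)$ refers to $T\to\infty$.

### I.B Dynamic Matching

Homes know the whole market, including future arrivals. At the outset, each home chooses a report for each child, either a point of $I_h(c)$ or $-\infty$. A *mechanism* does not see future arrivals, and it sees the prediction and report for a pair only once both have arrived. In each period it offers a one-to-one matching of waiting agents, together with subsidies. Homes accept or decline, and accepted placements are final.

A mechanism is *strategy-proof* if reporting truthfully and accepting maximizes each home's expected surplus, in every market and for all reports of the other homes, given that those homes accept their offers. This differs from Highsmith's definition in two ways. It allows lies about values as well as acceptability, and it does not range over declines by other homes. Our impossibility results use a single home, so the second difference does not affect them.

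### I.C Fairness and Speed

A mechanism is *$\eta$-weakly fair*, for $\eta\ge0$, if two conditions hold for the reported values in every period and realization. First, it offers only compatible pairs. Second, if $h$ is offered $c'$ and a waiting child $c$ prefers $h$ to her assignment in that period (possibly none), then

$$V_h(c)\le V_h(c')+\eta .$$

*Weakly fair* means $\eta=0$. Envy is measured before subsidies, so money may not steer a home toward a child it values much less. When $\eta\ge\bar V$, the second condition is vacuous.

A mechanism is *patience-free* if a home that declines an offer never receives a later one that is better net of waiting costs. Our mechanisms achieve this by making no further offers to a home that declines. None of our impossibility results assumes it.

A compatible pair *meets* in period $a=\max\{a(h),a(c)\}$. Its *wait* is $(t-a)_+$, where $t$ is the first period in which either member is placed, and $t=T+1$ if neither is. Waits are evaluated with all offers accepted.

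A mechanism is *$K$-prompt*, for an integer $K\ge 1$, if every compatible pair that meets by period $T-K+1$ has wait less than $K$. Thus $1$-promptness is Highsmith's weak non-wastefulness. For a randomized mechanism, the *service rate* $\sigma_K$ is the infimum of $\Pr(\text{wait}<K)$ over all markets and all compatible pairs that meet by period $T-\sqrt T$. Worst-case expected waits refer to the same pairs.

## II Deterministic Mechanisms

### II.A The Speed Limit

Let $m=\lceil \bar V/(\varepsilon+\eta)\rceil$. The *comb* is the union of the $m$ *teeth*

$$\big[(j-1)(\varepsilon+\eta),\ (j-1)(\varepsilon+\eta)+\varepsilon\big]\cap[0,\bar V],\qquad j=1,\dots,m .$$

Its total length is

$$R=\min\{m\varepsilon,\ \bar V-(m-1)\eta\}.$$

Each tooth is a possible prediction, and interior points of different teeth are more than $\eta$ apart. The first $k\le m$ teeth have total length $\min\{k\varepsilon,R\}$. We have $R=\bar V$ when $\eta=0$, and $R=\varepsilon$ when $\eta\ge\bar V$.

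**Theorem 1.** *Let*

$$K^*=\begin{cases}\max\{1,\lceil(\bar V-B)/w\rceil\}&\text{if } n\varepsilon\le w,\\[2pt] \lceil \max\{\bar V-B,\,R\}/w\rceil&\text{if } n\varepsilon>w.\end{cases}$$

*(i) For every $T$, some deterministic mechanism is $\eta$-weakly fair, patience-free, strategy-proof and $K^*$-prompt.*

*(ii) If $K<K^*$ and $T$ is large enough, no deterministic mechanism is $\eta$-weakly fair, strategy-proof and $K$-prompt.*

*Proof.* See Appendix A. ∎

The next two subsections give the main ingredients.

### II.B Periodic Deferred Acceptance

A home has no reason to wait if all children are worth about the same to it. Subsidies can bring this about, but fairness limits how much they may disturb the home's ranking. We therefore compress the value scale while nearly preserving its order.

Fix a home and a finite set $S$ of children. Let $(G,\zeta)$ be one of the following:

- the *union rule*, with $G=\bigcup_{c\in S}I(c)$ and $\zeta=0$;
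- the *comb rule*, with $G$ equal to the comb and $\zeta=\eta$.

Let $|G|$ be the length of $G$, and let $g(x)$ be the length of $G\cap(-\infty,x]$. Given a *floor* $f\ge0$, set

$$s(c)=\big(f-p(c)+g(p(c)-\zeta)\big)_+,\qquad p(c)=\min I(c).\tag{1}$$

We call $V(c)+s(c)$ the child's *total*.

**Lemma 1.** *The subsidies (1) lie in $[0,f]$. For acceptable $c,c'\in S$:*

*(a) the total of $c$ lies in $[f,\max\{\bar V,f+|G|\}]$;*

*(b) if $V(c)\ge V(c')+\zeta$, then the total of $c$ is at least that of $c'$.*

*Proof.* Write $v=V(c)$, $p=p(c)$ and $z=g(p-\zeta)+v-p$. Since $g(p-\zeta)\le p$, the subsidy is at most $f$. The total equals $\max\{v,f+z\}$, so both claims follow from

$$g(v-\zeta)\le z\le g(v).$$

The left inequality holds because $g$ is $1$-Lipschitz. The right one says that the part of $[p-\zeta,v]$ outside $G$ has length at most $\zeta$. Under the union rule, $[p,v]\subseteq G$. Under the comb rule, the interval lies in $[-\eta,\bar V]$ and has length at most $\varepsilon+\eta$. On that range, gaps of length $\eta$ recur with period $\varepsilon+\eta$, which gives the inequality. ∎

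*Periodic Deferred Acceptance* (PDA) with period $K$ runs as follows. We write DA for the algorithm of Gale and Shapley (1962).

**Step 0:** Choose $\varphi\in\{1,\dots,K\}$. The *match days* are $\varphi,\varphi+K,\dots$. Set $f=(\bar V-Kw)_+$. A child is *new to $h$* on the first match day by which both have arrived.

**Step 1:** On each match day, fix the subsidies of the children new to each waiting home. On a home's first match day, all subsidies equal $f$. On its later match days, use (1) with the union rule if $n\varepsilon\le w$ and with the comb rule otherwise.

**Step 2:** Using reports, list each waiting home's compatible waiting children in decreasing order of total. Break ties by higher value and then by a fixed order. Offer the outcome of home-proposing DA.

**Step 3:** Remove any home that declines. If a decline ever occurs, use zero subsidies on all later match days.

With $K=K^*$, all totals are at least $f$, and after a home's first match day they are at most $f+Kw$. Skipping a match day costs $Kw$, so it cannot pay. We must also show that a home cannot improve its future options by changing who else is placed. This is Lemma 3 in the appendix.

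### II.C Why Nothing Is Faster

**Lemma 2.** *Fix arrivals and predictions with one home, which arrives in period 1 and is acceptable to every child. Let all children arrive by period $T-K+1$. For any deterministic, $\eta$-weakly fair, strategy-proof and $K$-prompt mechanism, there are numbers $\pi(c)\in[0,B+wT]$ with the following property. If $c\ne c'$, $v\in\operatorname{int}I(c)$, $v'\in\operatorname{int}I(c')$ and*

$$v+\pi(c)=v'+\pi(c'),$$

*then $|a(c)-a(c')|<K$ and $|v-v'|\le\eta$.*

*Proof.* By promptness, the home obtains $c$ by reporting only $c$ as acceptable. Any two reports that lead to $c$ give the same value of $s+w(T-t)$, since otherwise the type with the smaller value would imitate the other. Call this value $\pi(c)$. By strategy-proofness, a placed home receives a child who maximizes $V(c)+\pi(c)$.

Assume $a(c)\le a(c')$. Consider two types that find only $c$ and $c'$ acceptable. Both value $c$ at $v$. The first values $c'$ at $v'+\gamma$ and the second at $v'-\gamma$, for small $\gamma>0$. Both are placed by period $a(c)+K-1$, the first with $c'$ and the second with $c$. Hence $a(c')<a(c)+K$.

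The first type is not placed before $a(c')$. The mechanism cannot tell the types apart until then, so neither is the second. Both children are therefore waiting when either type is placed. Fairness gives $v\le v'+\gamma+\eta$ and $v'-\gamma\le v+\eta$. Let $\gamma\to0$. ∎

Each child thus occupies an interval $I(c)+\pi(c)$ of surplus levels, much like an endowment in HEDA. Children who are far apart in time or in value need intervals with disjoint interiors. These must fit into $[0,\Lambda]$, which grows by $w$ per period, while arrivals can demand up to $n\varepsilon$ per period. This is the source of the threshold.

The obstruction does not depend on carefully chosen predictions.

**Proposition 1.** *Let $\eta=0$ and $\varepsilon<\bar V/2$. Take one home as in Lemma 2, and $n$ children per period with predictions $[p,p+\varepsilon]$, where the $p$ are independent and uniform on $[0,\bar V-\varepsilon]$. Let $\lambda=1-(1-\varepsilon/(\bar V-\varepsilon))^n$, and suppose that*

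$$K-1<\frac{\bar V-2\varepsilon}{w}-\frac1\lambda .$$

*Almost surely, for all large $T$, no deterministic mechanism is weakly fair, strategy-proof and $K$-prompt for all values consistent with the realized predictions. This holds even if the mechanism is tailored to those predictions.*

*Proof.* See Appendix A. ∎

## III Lotteries and Strategic Play

### III.A A Bound for Randomized Mechanisms

**Theorem 2.** *(a) For each $K\ge1$ and $1\le k\le m$, every $\eta$-weakly fair, strategy-proof randomized mechanism satisfies*

$$\sigma_K\le\frac{w\,(K+\lceil k/n\rceil-1)}{\min\{k\varepsilon,R\}}+o(1).$$

*In particular, $\sigma_K\le Kw/R+w/(n\varepsilon)+o(1)$. The same bounds hold for any game with subsidies in $[0,B]$, even one whose designer knows future arrivals and predictions. It suffices that in one-home markets the home plays optimally and placements are $\eta$-weakly fair for its true values.*

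*(b) Suppose that $n\ge m$, that $B\ge\bar V-R$, and that $R/w$ is an integer. For large $T$, PDA with period $R/w$ and uniform $\varphi$ has $\sigma_K\ge\min\{1,Kw/R\}$ for every $K$. Conversely, there is a single distribution over markets and compatible pairs on which every $\eta$-weakly fair, strategy-proof mechanism has $\Pr(\text{wait}<K)\le Kw/R+o(1)$ for each fixed $K$. The least worst-case expected wait therefore tends to $(R/w-1)/2$.*

*Proof.* See Appendix A. ∎

Part (a) shows that giving up strategy-proofness does not help if fairness and speed are judged by what strategic homes actually receive. Part (b) needs no subsidies when $\eta=0$. If $n\varepsilon\ge\bar V$ and $\bar V/w$ is an integer, plain DA every $\bar V/w$ periods from a random start is asymptotically optimal at every quantile.

### III.B Second-Chance Deferred Acceptance

PDA uses money to exploit accurate predictions. For the probability of immediate placement, lotteries can take the place of money.

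**Theorem 3.** *Let $\eta=0$, $\rho=\min\{n\varepsilon,\bar V\}$ and $\sigma^*=\min\{1,w/\rho\}$. For every $\gamma>0$ and all large $T$, some randomized mechanism that pays no subsidies is weakly fair, patience-free and strategy-proof, and has $\sigma_1\ge\sigma^*-\gamma$. For any fixed $B$, every weakly fair, strategy-proof mechanism has $\sigma_1\le\sigma^*+o(1)$.*

*Proof.* See Appendix A. ∎

If $\bar V\le w$, PDA with period 1 pays nothing and suffices. Otherwise we use *Second-Chance Deferred Acceptance* (SCDA). Choose $w'\in(0,w)$ and an integer $r\ge1$, and put

$$\delta=(\rho-w')_+,\qquad Q=r+\Big\lceil\frac{\bar V+r\delta}{w'}\Big\rceil,\qquad f_i=\bar V+(r-1-i)\delta,$$

$$\alpha=1-\frac{f_0}{w\sqrt T},\qquad\theta=1-\frac{\bar V}{w\sqrt T},\qquad q(t_1,t)=\frac{\theta^{\,t-t_1-1}}{\bar V+w(T-t)}.$$

**Step 0:** Draw $\varphi$ uniformly from $\{0,\dots,Q-1\}$. Period $t$ has *position* $i=(t+\varphi)\bmod Q$. It is a match day if $i<r$ and $t\le T-\sqrt T$. For each home, draw a secret, independent $\xi_h$, uniform on $[0,1]$. The home is *regular* if $\xi_h\le\alpha$ and *in reserve* otherwise.

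**Step 1:** On a match day in position $i$, assign notional subsidies $s_h(c)$ to the children new to $h$. If $i=0$ or this is $h$'s first match day, they all equal $f_i$. Otherwise use (1) with the union rule and floor $f_i$. These amounts are never paid.

**Step 2:** On match day $t$, every waiting regular home participates. A waiting reserve home participates exactly when it has a record $(t_1,c_1)$ from Step 3 on an earlier day and

$$\xi_h\le\alpha+\alpha\,s_h(c_1)\,q(t_1,t).$$

Offer the outcome of home-proposing DA among the participants and all waiting children. Lists contain compatible children in order of reported value, with ties broken by a fixed order. Remove any home that declines.

**Step 3:** Compute child-proposing DA for the same agents. For each reserve home without a record, find the compatible children who prefer it to their assignment in that matching. If there are any, record the date and the one it ranks highest.

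A reserve home's record is the placement it would have received as a regular home. The notional subsidy of that placement sets its chance of another. This compensation arrives only if the home has a later opportunity, which is exactly when it could be tempted to wait. Pauses between runs of match days let waiting costs catch up with the rent of up to $\rho$ per day.

### III.C Expected Waits without Subsidies

SCDA leaves a few homes unplaced for a very long time. A high chance of immediate placement therefore need not mean a short expected wait. Some such cost is unavoidable without money.

**Proposition 2.** *Let $B=0$ and $\bar V>w$. Every strategy-proof mechanism that offers only compatible pairs has worst-case expected wait at least $(\bar V/w-1)/e-o(1)$. This holds even if all predictions are single points.*

*Proof.* See Appendix A. ∎

PDA with period $\lceil\bar V/w\rceil$ and a random start has expected wait at most $(\lceil\bar V/w\rceil-1)/2$, using neither predictions nor money. So without subsidies, even perfect predictions improve the worst-case mean by a factor of at most about $e/2$.

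## IV Applied Insights

Highsmith's simulations use monthly periods with $\bar V=1$, $w=0.04$ and $n=5$. At these values the threshold is $\varepsilon=0.008$. Table 1 evaluates our long-horizon formulas.

**Table 1.** Least guaranteed wait $K^*-1$ in months when $B\ge1$, and the limiting service rate $\sigma^*$.

| $\varepsilon$ | Wait, $\eta=0$ | Wait, $\eta=0.1$ | Wait, $\eta\ge1$ | $\sigma^*$ |
|---|---|---|---|---|
| 0.008 | 0 | 0 | 0 | 100% |
| 0.01 | 24 | 2 | 0 | 80% |
| 0.02 | 24 | 4 | 0 | 40% |
| 0.10 | 24 | 12 | 2 | 8% |
| 0.20 | 24 | 17 | 4 | 4% |

Without subsidies, every wait in the table becomes 24. With uniformly random predictions of width $0.02$ and exact weak fairness, Proposition 1 still rules out any deterministic guarantee below 14 months.

Above the threshold, accuracy, subsidies and tolerance for envy are complements. With $\varepsilon=0.02$ and $\eta=0.1$, the three together cut the guarantee from 24 months to 4. Removing any one of them restores the full 24.

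These figures do not contradict Highsmith's simulations. Those concern average outcomes over a short horizon, with homes that may decline offers but do not misreport.

## V Conclusion

We have determined the best deadline that deterministic strategy-proof mechanisms can guarantee over long horizons, and the least waste of weakly fair, strategy-proof lotteries. Both turn on whether the total prediction error among one period's arrivals exceeds one period's waiting cost.

Two questions remain. We do not know the exact service rate $\sigma_K$ for $K>1$ when $\eta=0$ and $w<n\varepsilon<\bar V$. Our bounds are also worst cases over values inside known intervals, and a matchmaker with a prior over values may do better on average.

## Appendix A: Proofs

We use three known facts about static markets with strict lists.

1. DA yields a stable matching, whatever the order of proposals, and it is the best one for the proposing side (Gale and Shapley 1962).
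2. All stable matchings match the same set of agents (McVitie and Wilson 1970).
3. Let $\nu$ be the outcome of child-proposing DA without home $h$. Home-proposing DA gives $h$ its highest listed child among those who prefer $h$ to their assignment under $\nu$. It leaves $h$ unmatched if there is none (Gonczarowski, Heffetz and Thomas 2026, Theorem 3.2).

For PDA or SCDA, fix a home $h$, the match days, and the other homes' reports and draws. Run the mechanism without $h$, with all offers accepted. On match day $t\ge a(h)$, let $\nu_t$ be the outcome of child-proposing DA on that day's lists. The *menu* $M_t$ is the set of waiting children who prefer $h$ to their assignment under $\nu_t$. Menus do not depend on $h$'s report or draw.

**Lemma 3.** *Fix any report by $h$.*

*(a) If $h$ participates on day $t$ and has had no earlier offer, it is offered its highest listed child in $M_t$, or nothing if it lists none.*

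*(b) On the first day that $M_t$ contains a child whom $h$ reports acceptable, every such child in $M_t$ is new to $h$.*

*Proof.* (a) We show by induction that, until $h$ receives an offer, the other waiting agents and their records are as in the run without $h$. Their lists and participation are then also the same, and Fact 3 gives the claim.

A day on which $h$ does not participate preserves the hypothesis. Suppose that $h$ participates and gets no offer. By Fact 2, $h$ is also unmatched under child-proposing DA, so it rejects every proposal there. Deleting those proposals gives a run without $h$, so the outcome is $\nu_t$. New records are therefore unchanged. By Fact 2, the agents placed are those matched by $\nu_t$, with or without $h$.

(b) Suppose that $c\in M_t$ was new to $h$ on a day $t_0<t$. In the run without $h$, she was not placed on $t_0$, so $\nu_{t_0}$ leaves her unmatched. She finds $h$ acceptable, so $c\in M_{t_0}$. If $h$ reports her acceptable, this contradicts the choice of $t$. ∎

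### Proof of Theorem 1

**(i)** Use PDA with $K=K^*$. Subsidies are at most $f=(\bar V-Kw)_+\le B$. Patience-freeness is immediate from Step 3.

*Promptness.* A stable matching leaves no compatible pair with both members unmatched, and any $K$ consecutive periods contain a match day. It also follows that, absent declines, every child on a home's list is new to that home.

*Fairness.* Suppose that $h$ is offered $c'$, and that a compatible waiting child $c$ has $V_h(c)>V_h(c')+\eta$. Then $h$ lists $c$ above $c'$. This is clear when subsidies are constant, and otherwise follows from Lemma 1(b) and the tie-breaking rule. By stability, $c$ does not prefer $h$ to her assignment.

*Strategy-proofness.* Consider a match day other than $h$'s first. At most $nK$ children are new to $h$. Under the union rule $|G|\le nK\varepsilon\le Kw$, and under the comb rule $|G|=R\le Kw$. Also $\bar V\le f+Kw$. By Lemma 1(a), the true totals of acceptable new children lie in $[f,f+Kw]$. On $h$'s first match day, they are at least $f$.

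A home receives at most one offer, and by Lemma 3(a) it comes from a menu. If no menu contains a truly acceptable child, no strategy earns positive surplus. Otherwise, let $t$ be the first day on which one does. Truth-telling obtains the greatest true total in $M_t$, for a surplus of at least $f+w(T-t)$.

Under any other report, an offer before $t$ is unacceptable, and an offer on day $t$ is no better. An offer on a day $t'\ge t+K$ is of a new child, by Lemma 3(b). It gives at most $f+Kw+w(T-t')\le f+w(T-t)$.

**(ii)** Since $1\le K<K^*$, either $Kw<\bar V-B$, or else $n\varepsilon>w$ and $Kw<R$. Suppose that a mechanism with the stated properties exists. We use one home, present from period 1 and acceptable to all children.

*Case 1: $Kw<\bar V-B$.* Let $T\ge2K$. A lone child of value $0$ who arrives in period 1 is placed in some period $t\le K$. Add a child of value $\bar V$ who arrives in period $t+1$. A truthful home is still placed in period $t$, for a surplus of at most $B+w(T-t)$. Concealing the first child yields at least $\bar V+w(T-t-K)$, which is larger.

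*Case 2: $Kw<\min\{nK\varepsilon,R\}$.* Assign each of the first $\min\{nK,m\}$ teeth to a period in $\{1,\dots,K\}$, with at most $n$ teeth per period. For each tooth, a child with that prediction arrives in the assigned period. Repeat this pattern every $K$ periods, for $\lfloor T/K\rfloor-1$ cycles.

Two children with the same tooth arrive at least $K$ periods apart. Interior points of different teeth are more than $\eta$ apart. By Lemma 2, the intervals $\operatorname{int}I(c)+\pi(c)$ are pairwise disjoint subsets of $[0,\Lambda]$. Hence

$$(\lfloor T/K\rfloor-1)\min\{nK\varepsilon,R\}\le\bar V+B+wT,$$

which fails for large $T$. ∎

### Proof of Proposition 1

Suppose that such a mechanism exists. Let the home find all children arriving after period $T-K+1$ unacceptable, and apply Lemma 2 to the rest. For each $v$, select the earliest child with $v\in\operatorname{int}I(c)$, breaking ties by a fixed order. Then select the earliest such child who arrives at least $K$ periods later, and so on. Let $N_T(v)$ be the number selected.

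By Lemma 2 with $\eta=0$, the map $(c,v)\mapsto v+\pi(c)$ is injective on selected pairs. The values at which a given child is selected form a finite union of intervals. The translates of these sets are disjoint subsets of $[0,\Lambda]$, so $\int N_T(v)\,dv\le\Lambda$.

Fix $v\in(\varepsilon,\bar V-\varepsilon)$. Each period independently brings a prediction covering $v$ with probability $\lambda$. By the strong law of large numbers, $N_T(v)/T\to1/(K-1+1/\lambda)$ almost surely. Fubini's theorem and Fatou's lemma give, almost surely,

$$\liminf_{T\to\infty}\frac1T\int N_T(v)\,dv\ \ge\ \frac{\bar V-2\varepsilon}{K-1+1/\lambda}\ >\ w .$$

Since $\Lambda/T\to w$, this is a contradiction for all large $T$. ∎

### Proof of Theorem 2

**(a)** Again take one home, present from period 1 and acceptable to all children. Let $\ell=\lceil k/n\rceil$. Form $N=\lfloor(T-\sqrt T)/(K+\ell-1)\rfloor$ consecutive blocks of $K+\ell-1$ periods. In the first $\ell$ periods of each block, $k$ children arrive whose predictions are the first $k$ teeth. Higher teeth arrive no later than lower ones.

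Number the children $c_1,\dots,c_{Nk}$, taking blocks from last to first and, within a block, teeth from lowest to highest. Choose points $x_i<y_i$ in the interior of $I(c_i)$, and define two sequences of types:

- $\tau_i^+$ values $c_1,\dots,c_i$ at $y_1,\dots,y_i$ and finds all other children unacceptable;
- $\tau_i^-$ is the same, except that it values $c_i$ at $x_i$.

Let $U(\tau)$ be the expected surplus of type $\tau$ under its optimal strategy. Let $P_i$ be the probability that $\tau_i^-$ is placed by period $a(c_i)+K-1$. Then $P_i\ge\sigma_K$.

Any such placement is with $c_i$. Children of earlier blocks are unacceptable, and those of later blocks have not arrived. The other acceptable children of this block arrive no earlier than $c_i$ and are worth less than $x_i-\eta$, so fairness excludes them.

Type $\tau_i^+$ can copy the strategy of $\tau_i^-$. Type $\tau_i^-$ can copy that of $\tau_{i-1}^+$, which never leads to $c_i$. Therefore

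$$U(\tau_i^+)\ \ge\ U(\tau_i^-)+(y_i-x_i)P_i\ \ge\ U(\tau_{i-1}^+)+(y_i-x_i)P_i .$$

Since $U(\tau_0^+)=0$ and $U\le\Lambda$, summing gives

$$\sum_i(y_i-x_i)P_i\le\Lambda.\tag{2}$$

Let $x_i$ and $y_i$ approach the endpoints of $I(c_i)$. Then $\sigma_KN\min\{k\varepsilon,R\}\le\Lambda$, which is the first bound. The second follows with $k=m$, because $\lceil m/n\rceil-1\le(m-1)/n<R/(n\varepsilon)$. The argument used only optimal play and fairness of the resulting placements.

**(b)** Under the hypotheses, $K^*=R/w$. A pair's wait under PDA is at most the time to the next match day, which is uniform on $\{0,\dots,R/w-1\}$. This gives the first claim.

For the converse, let one child for each of the $m$ teeth arrive in every period. Choose interior points $x_j<y_j$ of tooth $j$ that span a fraction $1-1/T$ of its length. Type $(t,j)$ finds acceptable only the period-$t$ children with teeth $1,\dots,j$, and values them at $y_1,\dots,y_{j-1},x_j$. Draw $t$ uniformly from $\{1,\dots,T'\}$, where $T'=\lfloor T-\sqrt T\rfloor$. Independently, draw $j$ with probability proportional to $y_j-x_j$. The pair consists of the home and the period-$t$ child with tooth $j$.

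Fix $K$, and let $P_{t,j}$ be the probability that type $(t,j)$ is placed by period $t+K-1$. Apply the argument of (a) to the children who arrive in periods $t\le T'$ of one residue class modulo $K$, keeping all other children unacceptable. Each $\tau_i^-$ agrees with the corresponding type $(t,j)$ on all children who arrive by $t+K-1$. The mechanism sees no later reports by then, so $P_i=P_{t,j}$.

Summing (2) over the $K$ residue classes gives $\sum_{t,j}(y_j-x_j)P_{t,j}\le K\Lambda$. Hence

$$\Pr(\text{wait}<K)\le\frac{K\Lambda}{T'(1-1/T)R}=\frac{Kw}{R}+o(1).$$

The expected wait is thus at least $\sum_{K=1}^{R/w}(1-Kw/R)-o(1)=(R/w-1)/2-o(1)$. Under PDA it is at most $(R/w-1)/2$. ∎

### Proof of Theorem 3

The upper bound is Theorem 2(a) with $K=1$ and $k=\min\{n,m\}$. For the construction we may assume $\bar V>w$. As $r\to\infty$, we have $r/Q\to\min\{1,w'/\rho\}$. Fix $w'$ and $r$ with $r/Q>\sigma^*-\gamma$. Take $T$ large enough that $\alpha,\theta>0$, that $\alpha r/Q\ge\sigma^*-\gamma$, and that

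$$(1-\theta)f_0\le w-w'.\tag{3}$$

*Fairness, patience-freeness and service.* Each day's matching is stable among the participants and all waiting children, and only participants receive offers. So SCDA is weakly fair in every realization. It is patience-free because declining homes are removed. By stability, a compatible pair has wait zero if it meets on a match day and the home is regular. Hence $\sigma_1\ge\alpha r/Q$.

*The notional subsidies.* These lie in $[0,f_0]$. Fix a home, and let acceptable children $c$ and $c'$ be new to it on days $t$ and $t'$. We claim that

$$t=t'\text{ and }V(c)\ge V(c')\ \Longrightarrow\ V(c)+s(c)\ge V(c')+s(c'),\tag{4}$$

$$t<t'\ \Longrightarrow\ V(c)+s(c)\ge V(c')+s(c')-w'(t'-t).\tag{5}$$

Statement (4) is clear for constant subsidies and is Lemma 1(b) otherwise.

For (5), note that totals in position $i$ are at least $f_i$. On a match day other than the home's first, they are at most $f_0+\bar V$ if $i=0$. They are at most $f_i+\rho$ if $i\ge1$, by Lemma 1(a), since at most $n$ children are then new and $f_i\ge\bar V$.

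It suffices to compare the lower bound on one match day with the upper bound on the next, and then chain these inequalities. Within a run, $f_i=f_{i+1}+\delta\ge f_{i+1}+\rho-w'$. Between runs, $Q-r+1$ periods pass, and $f_{r-1}\ge f_0+\bar V-w'(Q-r+1)$ by the choice of $Q$.

*The second chance.* For $t_1<t\le T-\sqrt T$ and $v\in[0,\bar V]$,

$$\theta^{\,t-t_1}\le q(t_1,t)\,\big(v+w(T-t)\big)\le\theta^{\,t-t_1-1}.\tag{6}$$

The left inequality uses $x/(\bar V+x)\ge1-\bar V/x$ with $x=w(T-t)\ge w\sqrt T$. On the same range, $q(t_1,t)$ is nonincreasing in $t$, because consecutive values have ratio at most $\theta(1+1/\sqrt T)\le1$. Also $\alpha\,s(c)\,q(t_1,t)\le f_0/(w\sqrt T)=1-\alpha$.

*Strategy-proofness.* Fix $h$, the match days, and the other homes' reports and draws. This fixes the menus. Given a report by $h$, let $t_1<t_2$ be the first two days on which the menu contains a child it reports acceptable. Let $c_1$ and $c_2$ be its highest listed children in those menus. If $t_1$ does not exist, the report earns zero.

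By Lemma 3, a regular $h$ is offered $c_1$ on day $t_1$. A reserve $h$ acquires the record $(t_1,c_1)$. It is offered $c_2$ on day $t_2$ if it participates that day. Otherwise it never receives an offer, since $q$ is nonincreasing. With optimal acceptance decisions, the expected surplus is therefore $\alpha W$, where

$$W=\big(V(c_1)+w(T-t_1)\big)_++\kappa\,s(c_1),\qquad\kappa=q(t_1,t_2)\big(V(c_2)+w(T-t_2)\big)_+ .$$

Here $V$ denotes true values, and $\kappa=0$ if $t_2$ does not exist. By (6), $\kappa\in[0,1]$.

Let unprimed symbols refer to the truthful report and primed symbols to another report. If no menu contains a truly acceptable child, then $W'=0$. Otherwise $t_1$ exists, and there are three cases.

*Case 1: $c_1'$ is unacceptable.* Then $W'\le f_0<w\sqrt T\le W$.

In the other cases $c_1'$ is acceptable, so $t_1'\ge t_1$. By Lemma 3(b), $c_1$ is new on day $t_1$ and $c_1'$ is new on day $t_1'$.

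*Case 2: $t_1'=t_1$.* If $\kappa'>0$, then $c_2'$ is acceptable, so $t_2\le t_2'$. If these days coincide, then $V(c_2)\ge V(c_2')$. If they differ, (6) gives $\kappa\ge\theta^{\,t_2-t_1}\ge\kappa'$. So $\kappa'\le\kappa$ in every event. Since $V(c_1)\ge V(c_1')$, (4) gives

$$V(c_1)+\kappa s(c_1)=(1-\kappa)V(c_1)+\kappa\big(V(c_1)+s(c_1)\big)\ge V(c_1')+\kappa s(c_1').$$

Hence $W\ge W'$.

*Case 3: $\Delta=t_1'-t_1>0$.* Now $t_2\le t_1'$, so (6) gives $\kappa\ge\theta^\Delta\ge1-\Delta(1-\theta)$. By (3) and then (5),

$$V(c_1)+\kappa s(c_1)\ \ge\ V(c_1)+s(c_1)-\Delta(w-w')\ \ge\ V(c_1')+s(c_1')-w\Delta .$$

Adding $w(T-t_1)$ and using $\kappa'\le1$ gives $W\ge W'$.

Averaging over the match days and the other homes' draws completes the proof. ∎

### Proof of Proposition 2

Let $L=\bar V/w$, and let $\mu$ be the worst-case expected wait. We may assume $\mu\le L$. Let $X$ be the wait when one home and one child of value $0$ arrive in period 1. Put $y_r=\Pr(X<r)$ and $Y_r=y_1+\dots+y_r$, so that $\mathbb E\min\{X,r\}=r-Y_r$.

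For $1\le r\le L$, add a child of value $\bar V$ in period $r+1$. The first $r$ periods are unchanged, so truth-telling earns at most

$$w\big[T-1-(r-Y_r)+L(1-y_r)\big].$$

If the home conceals the first child, its expected wait for the second is at most $\mu$. By Markov's inequality, it goes unplaced with probability at most $\mu/(T-r)$. It therefore earns at least $w[L+T-r-1-\mu-o(1)]$. Strategy-proofness gives $Ly_r\le\mu'+Y_r$, where $\mu\le\mu'\le\mu+o(1)$.

Set $Z_r=\mu'+Y_r$, with $Z_0=\mu'$. The last inequality says $(1-1/L)Z_r\le Z_{r-1}$. Also $Z_r\ge r$, because $\mu\ge r-Y_r$. Hence $\mu'\ge r(1-1/L)^r$.

The right side is log-concave in $r$ and takes equal values at $L-1$ and $L$. Taking $r=\lfloor L\rfloor$ gives

$$\mu'\ge(L-1)(1-1/L)^{L-1}\ge(L-1)/e.\qquad∎$$
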